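\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ct}[1]{\langle #1\rangle}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{Local velocity decorrelation and orthogonal coordinates:\\ a sharp $L^1$-Sobolev threshold in six or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local velocity covariance of a time series defines a metric on its state space. Levin proposed to perform nonlinear blind source separation by finding coordinates in which this metric is diagonal everywhere. We determine how much Sobolev regularity the coordinates must have before this criterion restricts the data. For every smooth metric on a compact patch of $\R^n$, $n\ge2$, and every $s<1$, every smooth coordinate system is a uniform limit of $C^1$ coordinate systems that diagonalize the metric at every point and have Jacobian in $W^{s,1}$. In contrast, bi-Lipschitz diagonalizing coordinates whose Jacobian is in $W^{1,1}$, or merely of bounded variation (BV), obey the classical curvature obstruction. The range $s<1$ is therefore optimal for every $n\ge6$. For example, $\mathbb{CP}^3$ has local $C^1$ orthogonal coordinates in $W^{2-\varepsilon,1}$ for each $\varepsilon\in(0,1)$, but none in $W^{2,1}$. The threshold is the same for two diagonal blocks whose sizes satisfy $(n_A-3)(n_B-3)>16$. For $n\ge8$, we also give systems of interacting sources that the criterion identifies among $C^1$ coordinates with BV Jacobian, but not among those with $W^{s,1}$ Jacobian for any $s<1$.
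\end{abstract}

\section*{\centering 1. INTRODUCTION}

An observer who records several simultaneous processes through unknown sensors would like to recover each process from the mixture. Any method of doing this blindly relies on a statistical property that the true sources have and their mixtures lack. Whether a property is selective enough depends on the class of transformations that the observer is willing to try.

In linear blind source separation (BSS), that class is finite-dimensional, and independence of the components usually suffices. For nonlinear mixtures it does not~\cite{HP}. Levin~\cite{Levin} proposed to use the velocity of the measured trajectory $z(t)\in\R^n$. Its covariance, averaged over visits to a small neighborhood of $z$, is the matrix
\begin{equation}
G^{kl}(z)=\big\langle(\dot z_k-\bar{\dot z}_k)(\dot z_l-\bar{\dot z}_l)\big\rangle_z ,
\end{equation}
and $g=G^{-1}$ is a Riemannian metric. In new coordinates $x=u(z)$, the covariance becomes
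\begin{equation}
m(u)=Du\;G\;Du^{T}.
\end{equation}
The problem posed at the start of~\cite{Levin} is to decide whether $m(u)$ can be made diagonal, or block-diagonal, everywhere. We call $u$ \emph{decorrelating} if $m(u)$ is diagonal. The procedure actually developed in~\cite{Levin} uses a stronger hypothesis, under which each block depends only on its own coordinates. It is natural to ask how far one can go with decorrelation alone, since this allows the variance of one source's velocity to depend on the states of the others.

Geometers call decorrelating coordinates \emph{orthogonal}. Smooth ones exist locally for $n=2$ and, by a theorem of DeTurck and Yang~\cite{DY}, for $n=3$. In higher dimensions the equations are overdetermined, and they force the curvature components with four distinct indices to vanish~\cite{DY,Tod}. Gauduchon and Moroianu~\cite{GM} showed that $\mathbb{CP}^q$ has no smooth orthogonal coordinates for $q\ge2$. Grant and Vickers~\cite{GV} obtained a $2+2$ block form for analytic metrics in four dimensions. A related orthogonality condition on Jacobians has been studied as a route to identifiability~\cite{BBS}. These results suggest that decorrelation is a demanding test when $n$ is large. However, the test involves only one derivative of $u$, while the usual derivation of the curvature obstruction uses three.

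We show that the dividing line is at two integrable derivatives. With any smaller number, every smooth metric passes the test, by means of $C^1$ coordinates uniformly close to any prescribed smooth ones (Theorem~2). With two, bi-Lipschitz coordinates obey the curvature obstruction (Theorem~1), and for $n\ge6$ this excludes metrics with generic curvature (Theorem~3).

This work differs from earlier work in two respects. First, the geometric results just cited concern smooth coordinates. We know of no published extension of the obstruction to BV Jacobians, or of a general existence theorem for $n\ge4$. Second, the two regularity ranges meet. There is a similar dichotomy in elasticity, between flexibility for bounded gradients~\cite{MS} and rigidity for BV gradients~\cite{DM}. The Sobolev constructions of~\cite{RZZ,DR} give $W^{s,p}$ gradients for $sp$ below some positive constant. For isometric immersions of codimension one, the H\"older ranges of flexibility and rigidity in~\cite{CDS,Inauen} are separated by a gap.

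Several of our tools are borrowed: corrugations from Nash and Kuiper~\cite{NK}, laminates from~\cite{MS}, second-order accurate simplicial approximation from~\cite{Regge,vD}, and a measure of the complexity of a set from Sickel~\cite{Sickel}. Concentration on thin tubes has a precedent in~\cite{MoS}. The proof of Theorem~1 is in the spirit of M\"uller's theorem on distributional determinants~\cite{Muller}.

Section~2 derives the necessary conditions and then gives the construction. Section~3 contains the examples that establish sharpness, and Section~4 discusses consequences and limitations. Two lemmas used in the construction are proved in the Appendix.

\section*{\centering 2. THEORY}

Throughout, $n\ge2$, and $G$ is smooth and positive definite. We write $R$ for the curvature tensor of $g$, with $R(X,Y,X,Y)>0$ on a sphere, and $\off m=\max_{i\ne j}|m_{ij}|$. For $0<s<1$, the norm of $W^{s,1}$ is
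\begin{equation}
\|f\|_s=\int|f|+\iint_{|z-z'|<1}\frac{|f(z)-f(z')|}{|z-z'|^{n+s}}\,dz\,dz' .
\end{equation}
Bi-Lipschitz changes of variable and multiplication by bounded Lipschitz functions increase it by at most a constant factor. Mollification does not increase it. Shrinking a function on $\R^n$ by a factor $\rho\le1$ multiplies its norm by at most $C\rho^{n-s}$.

By \emph{BV coordinates} we mean a bi-Lipschitz map $u$ from an open subset of $\R^n$ into $\R^n$, with $Du\in BV_{\rm loc}$. This includes every bi-Lipschitz map in $W^{2,1}$. Conditions on $m(u)$ are then understood almost everywhere, and $E_i=\partial/\partial u_i$ denotes the coordinate frame. We first find the conditions that such coordinates impose on the data.

\begin{theorem}
Let $u$ be BV coordinates.

(i) Suppose that $m(u)$ is block-diagonal, with index blocks $A$ and $B$. At almost every point there are tangent vectors $P_{ik}$ $(i\in A,\ k\in B)$ such that, for $i,j\in A$ and $k,l\in B$,
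\begin{equation}\label{block}
R(E_i,E_j,E_k,E_l)=g(P_{il},P_{jk})-g(P_{ik},P_{jl}).
\end{equation}
Moreover, $g(P_{ik},E_j)$ is symmetric in $i,j$, and $g(P_{ik},E_l)$ is symmetric in $k,l$.

(ii) If $m(u)$ is diagonal, then almost everywhere
\begin{equation}\label{diag}
R(E_i,E_j,E_k,E_l)=0\qquad\text{for distinct } i,j,k,l .
\end{equation}
\end{theorem}

\begin{proof}
Work locally, and let $\iota$ be a smooth isometric embedding of $g$ in a Euclidean space~\cite{Nash56}. Put $F=\iota\circ u^{-1}$ and $F_i=\partial F/\partial x_i$. The $F_i$ are bounded BV functions with Gram matrix $m(u)^{-1}$. Their derivatives are measures satisfying $D_kF_i=D_iF_k$. Let $F_{ik}$ be the density of the absolutely continuous part.

We use two standard facts about bounded BV functions $f,h$ and their precise representatives $f^*,h^*$~\cite[Sections 3.10--3.11]{AFP}. First, $D(fh)=f^*Dh+h^*Df$. Second, on almost every line parallel to the $x_k$ axis, $f^*$ has bounded variation and equals the mean of its one-sided limits, and $D_kf$ is the integral of the derivatives of these restrictions.

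Let $i,j\in A$ and $k\in B$. Applying $D_j$ to $F_i\cdot F_k=0$ gives $F_i^*\cdot D_kF_j=-F_k^*\cdot D_jF_i$. The right side is symmetric in $i,j$, so
\begin{equation}\label{sym}
F_i^*\cdot D_kF_j-F_j^*\cdot D_kF_i=0 .
\end{equation}
Fix distinct $k,l\in B$. Consider a square loop with corner $x$ and sides of length $t$ parallel to the $x_k$ and $x_l$ axes. For vector-valued BV functions on it, set
\[
\mathcal I(f,h)=\oint (f\cdot dh-h\cdot df).
\]
This is bilinear and unchanged by adding constants, so $|\mathcal I(f,h)|\le2\operatorname{Var}f\operatorname{Var}h$. For each $t$ and almost every $x$, the restrictions of $F_i^*,F_j^*$ to the loop are BV and continuous at its corners. Slicing Eq.~\eqref{sym}, for both $k$ and $l$, gives $\mathcal I(F_i^*,F_j^*)=0$.

At almost every $x_0$, the measures $D_pF_q-F_{qp}(x_0)\,dx$ have total variation $o(t^n)$ in the ball of radius $3t$ about $x_0$. Average over the corners $x$ within distance $t$ of $x_0$. This yields a loop as above on which $F_i^*$ and $F_j^*$ differ, by functions of variation $o(t)$, from the linear functions with slopes $F_{ip}(x_0)$ and $F_{jp}(x_0)$. Green's theorem for the linear functions gives
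\[
0=2t^2\,(F_{ik}\cdot F_{jl}-F_{il}\cdot F_{jk})(x_0)+o(t^2).
\]
Hence $F_{ik}\cdot F_{jl}=F_{il}\cdot F_{jk}$ almost everywhere.

Let $P_{ik}$ be the tangential part of $F_{ik}$. Differentiating $\nu(F)\cdot F_i=0$, for smooth normal fields $\nu$, shows that its normal part is the second fundamental form $\mathrm{II}(F_i,F_k)$ of $\iota$. The Gauss equation for $\iota$ now gives Eq.~\eqref{block}. The symmetries are the absolutely continuous parts of Eq.~\eqref{sym} and of its counterpart with $A$ and $B$ exchanged.

In the diagonal case, for distinct $p,q,r$, the quantity $F_{pq}\cdot F_r$ is symmetric in $p,q$ and antisymmetric in $q,r$. It therefore vanishes, and $P_{ik}$ lies in the span of $E_i,E_k$. Taking $A=\{i,j\}$ makes the right side of Eq.~\eqref{block} zero.
\end{proof}

We now show that no condition on the data survives if the regularity is lowered by any amount.

\begin{theorem}
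Let $\Omega\subset\R^n$ be bounded and open, and let $0<s<1$. Suppose that $G$ is defined on a neighborhood of $\overline\Omega$, and that $\varphi$ is a smooth diffeomorphism of this neighborhood onto an open subset of $\R^n$. Then $\varphi$ is a uniform limit on $\overline\Omega$ of $C^1$ diffeomorphisms $u$, from a neighborhood of $\overline\Omega$ onto their images, such that $Du\in W^{s,1}(\Omega)$ and $m(u)$ is diagonal at every point of $\Omega$.
\end{theorem}

Why should the limit be $s=1$? Heuristically, curvature produces cross correlations of order $\ell^2$ on a region of size $\ell$. Oscillations cancel them quadratically, so the Jacobian must change by about $\ell$ in root mean square. A change of size $\ell$ on scale $\ell$ costs $\ell^{1-s}$ in $W^{s,1}$, which is summable over scales when $s<1$. The difficulty is to cancel all $n(n-1)/2$ correlations with almost no further loss.

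The main tool concerns a constant matrix $m$. Fix $\sigma\in(0,1)$, and define the \emph{content} of a bounded open set by
\begin{equation}
\ct V=\int_V\dist(y,\partial V)^{-\sigma}\,dy .
\end{equation}
The content of a family of sets is the sum of their contents. A \emph{pattern} is a Lipschitz map $w:\R^n\to\R^n$, zero outside $Q=(0,1)^n$, together with countably many disjoint open \emph{cells} that fill $Q$ up to a null set and on each of which $w$ is affine. The \emph{error} of a cell $V$ is
\[
e_V=\off\big[(I+Dw)\,m\,(I+Dw)^T\big]\quad\text{on }V.
\]
We call a symmetric matrix \emph{admissible} if its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Constants may depend on such bounds, on $n$, on bounds for the derivatives of $G$, and on the fixed exponents. They never depend on the small parameter $\delta$.

\begin{lemma}
Given $\varepsilon,K>0$, there is $c>0$ such that, for small $\delta$, every admissible $m$ with $\off m\le\delta$ has a pattern with the following properties:
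(a) $|Dw|\le\delta^c$;
(b) the total content of the cells is at most $\delta^{-\varepsilon}$;
(c) $\|Dw\|_\sigma\le\delta^{1/2}$;
(d) no cell with error greater than $\delta^2$ contains a ball of radius $\delta^K$.
\end{lemma}

The second tool is less economical, so after the initial step it is used only on very thin sets. Here $G$ is given on a torus $\R^n/L\Z^n$, with $L$ a positive integer, and all maps are the identity plus a periodic function.

\begin{lemma}
(i) Given a uniform neighborhood of the identity, there is $\Lambda$ such that, for every $\delta>0$, the neighborhood contains a smooth $u$ with $|Du|,|(Du)^{-1}|\le\Lambda$ and $\off m(u)\le\delta$.

(ii) Fix $c>0$, $\Lambda$, and constants $C_k$. Let $0<\vartheta\le1$ and $\delta_1\ge\delta^2$. Suppose that $u$ is smooth, $|Du|,|(Du)^{-1}|\le\Lambda$, and $|D^ku|\le C_k\vartheta^{1-k}$ for all $k\ge1$. Suppose also that $\off m(u)\le\delta^c$ everywhere and $\off m(u)\le\delta_1$ outside a set $S$. For small $\delta$ there is a smooth $u'$, equal to $u$ outside the $C\vartheta$-neighborhood of $S$, with
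\[
\|u'-u\|_{C^1}\le C\delta^{c/2},\qquad \off m(u')\le2\delta_1,\qquad |D^2u'|\le C\vartheta^{-1}\delta^{-16n^2}.
\]
The constants in (ii) do not depend on $L$, $\vartheta$, $\delta_1$, or $S$.
\end{lemma}

It is important that the exponent $16n^2$ does not depend on $c$. Given $s$, choose
\[
s<\sigma<1,\qquad \frac s2<a<\frac12,\qquad b>1,\qquad 0<\varepsilon<a(b-1),\qquad b+\varepsilon<\min\Big(2,\frac{2a}s\Big),
\]
and set
\[
K_0=16n^2+3,\qquad K_1=\frac{K_0+3}{\sigma-s},\qquad N=\frac{K_0+K_1}{b-1},\qquad K=N+K_1 .
\]
On the torus, $\avg$ denotes the mean value, and we divide $\|\cdot\|_s$ by the volume. Let $\nabla^2u$ denote the covariant Hessians of the components of $u$. Call a smooth map \emph{$\delta$-good} if $\off m(u)\le\delta$ and there is a $1$-Lipschitz function $r$ with
\begin{equation}\label{good}
\delta^N\le r\le1,\qquad |\nabla^2u|\le\delta/r,\qquad \avg r^{-s}\le\delta^{-a}.
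\end{equation}

\begin{proposition}
Given $\Lambda$, there is $c>0$ such that the following holds for small $\delta$, uniformly in $L$. If $u$ is $\delta$-good and $|Du|,|(Du)^{-1}|\le\Lambda$, then there is a $\delta^b$-good map $u'$ with
\[
\|u'-u\|_{C^1}\le\delta^c,\qquad \|Du'\|_s\le\|Du\|_s+\delta^c .
\]
\end{proposition}

\begin{proof}
The exponent $c\in(0,1)$ may be decreased finitely many times below. Put
\[
\ell=\delta^{(b+\varepsilon)/2},\qquad\vartheta=\delta^K,\qquad\vartheta'=\vartheta\delta^{K_0}=\delta^{bN},\qquad\rho=\min(r,\ell).
\]
Then $\vartheta\le\delta^2\le\ell^2\le\delta$, $\rho\ge\delta^N$, and $\avg\rho^{-s}\le2\delta^{-a}$.

\emph{1) Make the metric nearly constant on simplices.} Triangulate the torus by uniformly nondegenerate simplices $T$ whose diameters $h_T$ satisfy $\rho/C\le h_T\le\rho/10$ on $T$. For example, take the maximal dyadic cubes of diameter at most $\frac1{10}\min\rho$, and cone their minimal faces from their centers in order of increasing dimension. Touching cubes have comparable sizes, so only finitely many shapes occur.

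Let $z_\alpha$ be the vertices of $T$, let $\lambda_\alpha$ be its barycentric coordinates, and let $\Gamma_{\alpha\beta}$ be the Christoffel form of $g$ at the midpoint of the edge $z_\alpha z_\beta$. Define
\begin{equation}
\Theta(y)=y+\frac12\sum_{\alpha<\beta}\lambda_\alpha(y)\lambda_\beta(y)\,\Gamma_{\alpha\beta}[z_\alpha-z_\beta,\,z_\alpha-z_\beta].
\end{equation}
These formulas agree on common faces, fix the vertices, and give $D\Theta=I+O(h_T)$. Thus $\Theta$ is a bi-Lipschitz homeomorphism. For an edge vector $v=z_\alpha-z_\beta$, we have $D^2\Theta[v,v]=-\Gamma_{\alpha\beta}[v,v]$. Polarization gives $D^2\Theta=-\Gamma+O(h_T)$. The Christoffel form of $\Theta^*g$ on $T$ is therefore
\begin{equation}\label{chr}
(D\Theta)^{-1}\big(D^2\Theta+\Gamma[D\Theta,D\Theta]\big)=O(h_T).
\end{equation}
In particular, the inverse of $\Theta^*g$ is within $O(\ell^2)$ of a constant matrix $G_T$ on $T$.

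Let $U$ be the piecewise affine interpolant of $u$ at the vertices. It also interpolates $u\circ\Theta$. By Eqs.~\eqref{good} and~\eqref{chr}, $|D^2(u\circ\Theta)|\le C\delta/h_T$ on $T$. Hence $|DU-D(u\circ\Theta)|\le C\delta$, and $m_T=DU\,G_T\,DU^T$ is admissible with $\off m_T\le C\delta$.

\emph{2) Insert patterns.} Apply Lemma~1 to $m_T$, with $C\delta$ in place of $\delta$. Put a rescaled copy of the pattern in every Whitney cube of $U(T)$, and call their sum $w_T$. Define $U'=(\mathrm{id}+w_T)\circ U$ on $T$, and $u_1=U'\circ\Theta^{-1}$. This map is Lipschitz, and $\|u_1-u\|_{W^{1,\infty}}\le C\delta^c$.

For $\tau=s$ or $\sigma$, the Whitney cubes satisfy $\sum(\text{side})^{n-\tau}\le Ch_T^{n-\tau}$. On $T$,
\[
(Du_1-Du)\circ\Theta=\big[D(U'-U)+D(U-u\circ\Theta)\big](D\Theta)^{-1}.
\]
Extend both terms in brackets by zero. By (c), the first has unnormalized norm at most $C\delta^{1/2}h_T^{n-s}$. The second has size $O(\delta)$ and Lipschitz constant $O(\delta/h_T)$ on $T$, so it obeys the same bound. Summing over $T$ gives
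\begin{equation}\label{cost}
\|Du_1-Du\|_s\le C\delta^{1/2}\avg\rho^{-s}\le C\delta^{1/2-a}.
\end{equation}

Transfer the cells to the torus by $\Theta\circ (U|_T)^{-1}$. Let $d$ be the distance to the complement of their union. By (b), $\avg d^{-\tau}\le C\delta^{-\varepsilon}\avg\rho^{-\tau}$, so
\begin{equation}\label{dd}
\avg d^{-s}\le C\delta^{-a-\varepsilon},\qquad \avg d^{-\sigma}\le C\delta^{-a-\varepsilon-N(\sigma-s)} .
\end{equation}
On each cell, $u_1$ is an affine function of $\Theta^{-1}$. Its first three derivatives are thus bounded there, and Eq.~\eqref{chr} gives $|\nabla^2u_1|\le C\ell$. By (d), $\off m(u_1)\le C\ell^2$ wherever $d>\vartheta$.

\emph{3) Repair the thin set.} Let $u_2$ be the mollification of $u_1$ at scale $\vartheta$. Then $\|Du_2\|_s\le\|Du_1\|_s$ and $|D^ku_2|\le C_k\vartheta^{1-k}$. Since $|D^2u|\le C\delta^{-N}$, we have $\|u_2-u\|_{C^1}\le C\delta^c$, and hence $\off m(u_2)\le C\delta^c$. Where $d>2\vartheta$, the preceding paragraph gives $\off m(u_2)\le C\ell^2$ and $|\nabla^2u_2|\le C\ell$.

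Apply Lemma~2(ii) with $S=\{d\le2\vartheta\}$ and $\delta_1=C\ell^2$. We obtain a smooth $u'$, equal to $u_2$ outside a set $S'=\{d\le C'\vartheta\}$ with $C'\ge2$. For small $\delta$,
\[
\|u'-u\|_{C^1}\le\delta^c,\qquad \off m(u')\le\delta^b,\qquad |D^2u'|+|\nabla^2u'|\le\delta^2/\vartheta' .
\]
Chebyshev's inequality and Eq.~\eqref{dd} give
\begin{equation}\label{thin}
(\vartheta')^{-s}\avg\one_{\{d\le2C'\vartheta\}}\le C\delta^{K_1(\sigma-s)-K_0s-a-\varepsilon}\le\delta .
\end{equation}
The function $Du'-Du_2$ is bounded, is supported in $S'$, and has Lipschitz constant at most $1/\vartheta'$. By Eq.~\eqref{thin}, its norm is at most $C\delta$. Together with Eq.~\eqref{cost}, this proves the bound on $\|Du'\|_s$.

Finally, set $r'=\max\{\vartheta',\min(\ell,\dist(\cdot,S'))\}$. On $S'$ we have $r'=\vartheta'$, and outside $S'$ we have $|\nabla^2u'|\le C\ell\le\delta^b/\ell$. So $|\nabla^2u'|\le\delta^b/r'$ everywhere. Where $d>2C'\vartheta$, we have $\dist(\cdot,S')\ge d/2$. Therefore
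\[
\avg (r')^{-s}\le\delta+\ell^{-s}+C\avg d^{-s}\le C\delta^{-a-\varepsilon}\le\delta^{-ab},
\]
and $u'$ is $\delta^b$-good.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Push $G$ forward by $\varphi$, rescale, and extend it from a neighborhood of $\varphi(\overline\Omega)$ to the unit torus. It is enough to approximate the identity there. Fix the tolerance, take $\Lambda$ from Lemma~2(i), and choose $\delta$ small enough for the Proposition with the bound $2\Lambda$. Let $u$ be the map that Lemma~2(i) supplies for this $\delta$.

Replace $G(z)$ by $G(z/L)$ and $u(z)$ by $Lu(z/L)$. This does not worsen any of the bounds used in the Proposition, and it divides $\nabla^2u$ by $L$. For large $L$, the map is therefore $\delta$-good with $r=1$.

Apply the Proposition repeatedly, with $\delta_j=\delta^{b^j}$. The sum $\sum_j\delta_j^c$ is as small as we wish, so the bound $2\Lambda$ persists and the maps converge in $C^1$. The limit has diagonal $m$, and its Jacobian lies in $W^{s,1}$ by Fatou's lemma. It is a local diffeomorphism of the torus homotopic to the identity, hence a diffeomorphism. Undo the rescalings and compose with $\varphi$.
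\end{proof}

\section*{\centering 3. EXAMPLES}

Every smooth metric arises from a physical system. As noted in~\cite{Levin}, a particle with kinetic energy $\frac12 g_{kl}\dot z_k\dot z_l$, in equilibrium at unit temperature, has Gaussian velocity with covariance $G(z)$. For such a system, the coordinates of Theorem~2 make the velocity components fully independent, conditionally on the position. The following systems show that the regularity of those coordinates is optimal.

\begin{theorem}
(a) No nonempty open subset of $\mathbb{CP}^q$, $q\ge3$, with the Fubini--Study metric, has decorrelating BV coordinates. For every $n\ge6$, the same holds near any point whose curvature tensor lies outside a certain closed null set of algebraic curvature tensors.

(b) Suppose that $n=n_A+n_B$ and $(n_A-3)(n_B-3)>16$. Near any point whose curvature tensor lies outside a certain closed null set, no BV coordinates make the metric block-diagonal with blocks of these sizes.

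(c) For every $n\ge8$, there is a smooth diagonal metric on a ball for which every decorrelating $C^1$ diffeomorphism with $Du\in BV_{\rm loc}$ has the form $u_i=f_i(x_{\pi(i)})$, where $\pi$ is a permutation.
\end{theorem}

Curvature tensors are written here in orthonormal frames. Every algebraic curvature tensor occurs at a point of a smooth metric, so the cases in (a) and (b) do occur.

\begin{proof}
(a) Given Theorem~1, the known algebraic arguments apply~\cite{GM,Tod}. On $\mathbb{CP}^q$, with complex structure $J$ and K\"ahler form $\omega$, orthonormal vectors satisfy, up to a nonzero constant,
\[
R(e_i,e_j)e_k=\omega(e_i,e_k)Je_j-\omega(e_j,e_k)Je_i+2\omega(e_i,e_j)Je_k .
\]
Equation~\eqref{diag} puts the left side in the span of $e_i,e_j$. Choose $i,j$ with $\omega(e_i,e_j)\ne0$. Then every $e_k$ lies in the span of $e_i,e_j,Je_i,Je_j$, so $q\le2$.

In general, let $\mathcal V$ be the space of curvature tensors satisfying Eq.~\eqref{diag} in the standard frame. Its codimension is $2\binom n4$, which exceeds $\dim O(n)$ for $n\ge6$. Hence the closed set $O(n)\mathcal V$ is null.

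(b) For a fixed orthogonal splitting, the left side of Eq.~\eqref{block} has $\binom{n_A}2\binom{n_B}2$ independent components. The vectors $P_{ik}$, with their symmetries, have $n_An_B(n+2)/2$ parameters. The splitting has $n_An_B$ more. Thus the tensors allowed by Theorem~1(i) form a semialgebraic set of codimension at least
\[
\binom{n_A}2\binom{n_B}2-\frac{n_An_B(n+4)}2=\frac{n_An_B}4\big[(n_A-3)(n_B-3)-16\big]>0 .
\]
Its closure has the same dimension.

(c) The elements of $\mathcal V$ are exactly the tensors
\begin{equation}\label{VV}
R(X,Y,\cdot,\cdot)=\sum_i e_i\wedge S_i(X_iY-Y_iX),
\end{equation}
where the $S_i$ are arbitrary symmetric matrices. Indeed, this formula gives $R_{ijik}=(S_i)_{jk}$ for distinct $i,j,k$, and $R_{ijij}=(S_i)_{jj}+(S_j)_{ii}$.

Call the plane $\Pi$ spanned by $X,Y$ \emph{special} if the two-form~\eqref{VV} vanishes on $\Pi^\perp$. Suppose that the smallest coordinate subspace $\R^I$ containing $\Pi$ has dimension $q\ge3$. Such planes have $2(q-2)$ parameters. For $i\in I$, the vector $X_iY-Y_iX$ is nonzero, so its image under $S_i$ is arbitrary. The restriction of the two-form therefore ranges over all of $(\R^I\cap\Pi^\perp)\wedge\Pi^\perp$. Being special imposes
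\[
(q-2)(n-q)+\binom{q-2}2\ \ge\ \frac{(q-2)(n-3)}2\ >\ 2(q-2)
\]
independent linear conditions on $R$. Hence, outside a closed null subset of $\mathcal V$, only the coordinate planes are special.

Choose $R$ outside this subset. It is the curvature at the origin of
\[
g=\sum_i\big(1-x^TS_ix\big)\,dx_i^2 .
\]
On a small ball, the curvature of $g$ in the normalized coordinate frame remains in $\mathcal V$ and outside the exceptional set. If $u$ is as in the statement, Eq.~\eqref{diag} makes each plane spanned by $E_i,E_j$ special, almost everywhere. Intersecting two such planes shows that $E_i$ lies along a coordinate axis. By continuity, this holds everywhere, with the same axis throughout the ball. The stated form of $u$ follows.
\end{proof}

\section*{\centering 4. DISCUSSION}

For $n\ge6$, Theorems~2 and~3 locate the point on the $L^1$-Sobolev scale at which local decorrelation begins to restrict the data. For the interacting sources of Theorem~3(c), identifiability begins at the same point. Among $C^1$ coordinates with BV Jacobian, these sources are determined up to ordering and individual reparametrization. Among those with $W^{s,1}$ Jacobian, for any $s<1$, exact solutions approximate every smooth invertible mixture of them. Thus finite total variation of the Jacobian is an effective assumption on the unmixing function, and membership in a lower $W^{s,1}$ space is not.

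These results do not contradict the reconstruction in Section~2 of~\cite{Levin}, which assumes that the phase space density factorizes and hence that the metric is a product. They show what is lost when that assumption is weakened to the vanishing of local cross correlations. In our coordinates, each velocity variance may depend on all components of the position, and those components need not be independent.

What remains unresolved? Since $Du$ is bounded, Theorem~2 also provides Jacobians in $W^{s,p}$ for any given $s>0$ and $p\ge1$ with $sp<1$, but we prove optimality only for $p=1$. The constructed map depends on $s$. Finally, Theorem~2 holds for $n=4$ and $5$, but we do not claim that it is sharp there, because the dimension count in Theorem~3(a) fails.

\section*{\centering APPENDIX: PROOFS OF THE LEMMAS}

We use three elementary properties of content. A cube of side $\rho$, cut by $J\ge1$ hyperplanes, has pieces of total content at most $CJ\rho^{n-\sigma}$. The Whitney cubes of $V$ satisfy $\sum(\text{side})^{n-\sigma}\le C\ct V$. For $V\subset Q$, we have $\|\one_V\|_\sigma\le C\ct V$.

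Patterns can be nested. Suppose that $v=\mathrm{id}+w$ with $|Dw|\le\frac12$, that $V$ is a cell, and that $w'$ is a pattern for the matrix $Dv\,m\,Dv^T$ of this cell. To \emph{insert} $w'$ in $V$, place a rescaled copy in each Whitney cube of $v(V)$, and follow $v$ by the identity plus these copies. The new cells have the errors of $w'$. A family of cells of $w'$ with content $P$ produces new cells of content at most $CP\ct V$, where $C$ depends only on $n$ and $\sigma$. All accumulated gradients below tend to zero with $\delta$, so the matrices remain admissible after one enlargement of the fixed interval.

Lemma~1 combines two operations. The first removes the error on most cells, but it changes the Jacobian too much to be used on the whole cube.

\begin{lemma}
Given $\varepsilon,\gamma,K>0$, there is $c>0$ such that, for small $\delta$, every admissible $m$ with $\off m\le\delta^\gamma$ has a pattern with $|Dw|\le\delta^c$ and total content at most $\delta^{-\varepsilon}$, whose cells of nonzero error have content at most $\delta^K$.
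\end{lemma}

\begin{proof}
Suppose that the rows after the $k$th have no off-diagonal entries. Let $h=(m_{1k},\dots,m_{k-1,k})$. If $h\ne0$, put
\[
\zeta=(h/|h|,1,0,\dots,0),\qquad \xi=m^{-1}\zeta,\qquad \nu=\sqrt{\frac{|h|}{\xi\cdot\zeta}}\;(h/|h|,-1,0,\dots,0).
\]
Both matrices
\[
(I\pm\nu\xi^T)\,m\,(I\pm\nu\xi^T)^T=m\pm(\nu\zeta^T+\zeta\nu^T)+(\xi\cdot\zeta)\,\nu\nu^T
\]
have no off-diagonal entries in rows $k,\dots,n$. For an integer $1/p$, define on $Q$
\[
w(y)=\nu\,\min\{\dist(\xi\cdot y,\,p\Z),\ \dist(y,\partial Q)\}.
\]
Divide $Q$ into grid cubes of side $p$. Each is cut by boundedly many hyperplanes into cells on which $w$ is affine, so the total content is $O(p^{-\sigma})$. The cells in grid cubes touching $\partial Q$ have content $O(p^{1-\sigma})$. In the other, interior, cells we have $Dw=\pm\nu\xi^T$. Both $|Dw|$ and all new errors are $O(\sqrt{\off m})$.

Fix an integer $M\ge2/(1-\sigma)$. Perform this step for $k=n$ with $p=t$. In the interior cells, insert the step for $k=n-1$ with $p=t^M$. Continue with $p=t^{M^2},\dots$ down to $k=2$, skipping any step for which $h=0$. The last interior cells have zero error. Since
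\[
(1-\sigma)M^j-\sigma(1+M+\dots+M^{j-1})\ge1-\sigma ,
\]
all the other cells have content $O(t^{1-\sigma})$. The total content is $O(t^{-M^n})$.

Choose $1/t=\lceil\delta^{-\varepsilon/(2M^n)}\rceil$, and repeat the whole procedure in the cells of nonzero error. A number of repetitions independent of $\delta$ reduces their content below $\delta^K$. The total content is a geometric sum, at most $Ct^{-M^n}\le\delta^{-\varepsilon}$. Each point undergoes boundedly many steps, and each step at worst replaces the error by a constant times its square root. Hence $|Dw|\le\delta^c$.
\end{proof}

The second operation changes the Jacobian only in proportion to the error. It moves the error onto thin tubes of codimension two.

\begin{lemma}
Let $0<\beta_0<\beta_1<1-\sigma/2$ and $\kappa>0$. There are $C_*,e_*>0$ such that every admissible $m$ with $e=\off m\le e_*$ has a pattern with $|Dw|\le C_*e$, total content at most $C_*$, and
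\[
\sum_V e_V^\beta\ct V\le\kappa e^\beta\qquad(\beta=\beta_0,\beta_1).
\]
\end{lemma}

\begin{proof}
Let $\Delta'$ be obtained from a planar triangle $\Delta$ by moving a vertex $P$ to an interior point $P'$. Let $\phi$ be the piecewise affine tent function equal to $1$ at $P'$ and to $0$ outside $\Delta$. Computing on its three faces gives
\[
\operatorname{div}\frac{(P-P')\phi}{|\Delta|}=\frac{\one_{\Delta'}}{|\Delta'|}-\frac{\one_\Delta}{|\Delta|}.
\]
Three such moves, one for each vertex, take a triangle to its half-size copy about the centroid.

Cut every unit lattice square along a diagonal. Let $Y_k$ be the union of the resulting triangles, each shrunk by $2^{-k}$ about its centroid, so that $Y_0=\R^2$. By rescaling the three moves, we obtain continuous periodic fields $X^k$, supported in $Y_k$, with
\[
\operatorname{div}X^k=4^{k+1}\one_{Y_{k+1}}-4^k\one_{Y_k},\qquad |X^k|\le C2^k,\qquad|DX^k|\le C4^k .
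\]
In each square, $X^k$ is affine between boundedly many lines.

Take integers $1/p$ and $J$. For $i<j$ and $0\le k<J$, form the field on $Q$ whose only nonzero components are
\[
w_i^{ijk}=p\,\frac{m_{ij}}{m_{jj}}\,X^k_2\Big(\frac{y_i}p,\frac{y_j}p\Big),\qquad
w_j^{ijk}=p\,\frac{m_{ij}}{m_{ii}}\,X^k_1\Big(\frac{y_i}p,\frac{y_j}p\Big).
\]
Truncate each component to lie between $\pm Ce2^k\dist(y,\partial Q)$. For a suitable $C$, this has an effect only in the union $Q_\partial$ of the grid cubes of side $p$ that touch $\partial Q$. Let $w$ be the sum of the truncated fields. In each grid cube it is affine between $O(J)$ hyperplanes, and these define the cells.

Let $Z_k$ be the set where $(y_i,y_j)/p\in Y_k$ for some $i<j$. Then $|Dw|\le Ce\sum_{k<J}4^k\one_{Z_k}$. Outside $Q_\partial$ the divergences telescope, and the new $(i,j)$ entry is
\[
m_{ij}+m_{jj}\partial_jw_i+m_{ii}\partial_iw_j+O(16^Je^2)=m_{ij}\,4^J\one_{Y_J}(y_i/p,y_j/p)+O(16^Je^2).
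\]
Thus the error throughout $Q$ is at most
\[
C16^Je^2+Ce\,4^J\one_{Z_J}+Ce\sum_{k<J}4^k\one_{Z_k\cap Q_\partial}.
\]
In each grid cube, $Z_k$ is covered by a fraction $O(4^{-k})$ of the subcubes of side $\rho=2^{-k}p$. Each subcube contributes at most $CJ\rho^{n-\sigma}$ to the content integral. Since $t\mapsto t^\beta$ is subadditive and $2-\sigma-2\beta>0$, we obtain
\begin{equation}
\sum_Ve_V^\beta\ct V\le CJe^\beta\Big[(16^Je)^\beta p^{-\sigma}+2^{-J(2-\sigma-2\beta)}p^{-\sigma}+p^{1-\sigma}\Big],
\end{equation}
with $C$ independent of $p$ and $J$. Take $J=\lceil\log_2(1/p)/(2-\sigma-2\beta_1)\rceil$. For small $p$, the last two terms contribute at most $\kappa e^\beta/2$. Then choose $e_*$ so that the first does too. Since $p$ and $J$ are now fixed, the other two bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma 1]
Fix $\beta_1\in(\frac12,1-\frac\sigma2)$. Decrease $\varepsilon$ so that $\beta_1(1-\varepsilon)-\varepsilon>\frac12$, and put $\beta_0=\varepsilon/2$ and $K'=nK+1$. Call a cell \emph{active} if $\delta^2<e_V\le\delta^\varepsilon$, and \emph{heavy} if $e_V>\delta^\varepsilon$.

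Start with $w=0$ and the single cell $Q$. In each round, insert the pattern of Lemma~4 in every active cell. Choose $\kappa$ small enough to absorb the insertion constant. The cells created in round $j$ then satisfy
\begin{equation}\label{pot}
\sum e_V^\beta\ct V\le C2^{-j}\delta^\beta\qquad(\beta=\beta_0,\beta_1).
\end{equation}
Taking $\beta=\beta_0$ shows that the active cells after round $j$ have content at most $C2^{-j}\delta^{-\varepsilon/2}$. Stop when this bound falls below $\delta^{K'}$, which takes $O(\log(1/\delta))$ rounds. The total content is then $O(\delta^{-\varepsilon/2})$, and $|Dw|\le C\delta^\varepsilon\log(1/\delta)$.

An insertion in $V$ changes $Dw$ by at most $Ce_V\ct V$ in the norm $\|\cdot\|_\sigma$. Taking $\beta=\beta_1$ in Eq.~\eqref{pot} therefore gives $\|Dw\|_\sigma\le C\delta^{\beta_1}$. It also shows that the heavy cells from all rounds have content at most $C\delta^{\beta_1(1-\varepsilon)}$. Their errors are $O(\delta^\varepsilon)$, because each was created from an active cell.

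Now insert the pattern of Lemma~3, with exponents $\varepsilon$, $\gamma=\varepsilon/2$, and $K'$, in every heavy cell. This adds at most
\[
C\delta^{\beta_1(1-\varepsilon)-\varepsilon}=o(\delta^{1/2})
\]
to the total content and to $\|Dw\|_\sigma$. Properties (a)--(c) follow. The cells with error greater than $\delta^2$ now have content, and hence volume, $O(\delta^{K'})$. This proves (d).
\end{proof}

\begin{proof}[Proof of Lemma 2]
We first describe one corrugation. Suppose that $m=m(u)$ is admissible, and that $\off m=O(\eta)$ on the support of a smooth function $f$ with $|f|\le\eta^{1/2}$. Fix $i<j$ and $\tau=\pm1$. Put
\[
\psi=u_i+\tau u_j,\qquad H=f\,\sqrt{\frac{2}{m_{ii}m_{jj}(m_{ii}+m_{jj})}},
\]
and replace $u_i,u_j$ by
\begin{equation}\label{corr}
u_i+\frac{Hm_{ii}}\lambda\sin\lambda\psi,\qquad
u_j-\frac{\tau Hm_{jj}}\lambda\sin\lambda\psi+\frac{\tau f^2}{2\lambda m_{ii}}\sin2\lambda\psi .
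\end{equation}
Take $\lambda$ so large that differentiating the coefficients contributes only $O(\eta^{3/2})$ to $Du$. Then $Du$ changes by $O(\eta^{1/2})$. The terms of order $\eta^{1/2}$ in the $(i,j)$ entry cancel, leaving
\[
m_{ij}+\tau f^2\cos2\lambda\psi-2\tau f^2\cos^2\lambda\psi+O(\eta^{3/2})=m_{ij}-\tau f^2+O(\eta^{3/2}).
\]
Every other off-diagonal entry changes by $O(\eta^{3/2})$.

Let $0\le\chi\le1$ be smooth, and suppose that the initial matrix $m^0$ has $\off m^0\le\eta$ on its support. A \emph{sweep} performs the corrugation for all $i<j$ and both signs, with
\[
f=\chi\,\frac{\eta+\tau m^0_{ij}}{2\eta^{1/2}} .
\]
The diagonal entries in Eq.~\eqref{corr} are updated after each step. Since $\sum_\tau\tau f^2=\chi^2m^0_{ij}$, a sweep subtracts $\chi^2m^0_{ij}$ from the $(i,j)$ entry, up to $O(\eta^{3/2})$. It changes nothing outside the support of $\chi$.

(i) Suppose that all correlation coefficients $|m_{ij}|/\sqrt{m_{ii}m_{jj}}$ are at most $\eta$. Take a smooth partition $\sum_\alpha\chi_\alpha^2=1$ of multiplicity at most $2^n$, so fine that each $m_{ii}$ varies by at most a factor of two on each support. For each $\alpha$ in turn, multiply the components of $u$ by constants that put the initial $m_{ii}$ in $[\frac12,1]$ on the support of $\chi_\alpha$. Perform a sweep with $\chi_\alpha$, taking $m^0$ to be the rescaled matrix from before the first of these sweeps, and then undo the scaling.

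Each point undergoes at most $2^nn^2$ corrugations, so all constants depend only on $n$. The new correlation coefficients are at most $C(n)\eta^{3/2}$, and each $du_i$ changes by a relative amount at most $C(n)\eta^{1/2}$ in the $G$-norm. Large frequencies make the uniform change in $u$ arbitrarily small. In particular, below a threshold $\eta_*(n)$, this operation halves the bound on the correlations and keeps $Du$ invertible.

Join $I$ to $G$ by a straight path of covariance fields. Subdivide it so finely that one step changes the correlation coefficient of any two nonzero covectors by at most $\eta_*/2$. Starting with $u=\mathrm{id}$, alternate steps along the path with the operation above. After reaching $G$, continue with $\eta=2^{-j}\eta_*$. The relative changes are summable, so $Du$ and its inverse stay bounded while $\off m(u)\to0$.

(ii) Put $\eta_1=\delta^c$ and $\eta_{k+1}=\eta_k^{4/3}$. Let $\chi_k$ equal $1$ on the $k\vartheta$-neighborhood of $S$, be supported in the $(k+1)\vartheta$-neighborhood, and satisfy $|D^q\chi_k|\le C_q\vartheta^{-q}$. Perform a sweep with $\chi_k$ and $\eta_k$ for as long as $\eta_k\ge2\delta_1$.

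Where $\chi_k\ne1$, no earlier sweep has acted, so the error there is at most $\delta_1$. After sweep $k$, the error is therefore everywhere at most
\[
\delta_1+C\eta_k^{3/2}\le\delta_1+\eta_{k+1}/2 .
\]
This is at most $\eta_{k+1}$ if the process continues, and at most $2\delta_1$ if it stops. The number of sweeps is bounded in terms of $c$, and the total change in $C^1$ is $O(\delta^{c/2})$.

It remains to bound the frequencies. Suppose that, before a corrugation, $|D^qu|\le C_q\mu^{q-1}$ for all $q\ge1$, where $\mu$ is $1/\vartheta$ initially and the last frequency used thereafter. The $q$th derivatives of $Hm_{ii}$, $Hm_{jj}$, and $f^2/m_{ii}$ are then $O((\eta^{-1/2}\mu)^q)$. Hence $\lambda=\mu\eta^{-2}$ is large enough, and the new map satisfies bounds of the same form with $\lambda$ in place of $\mu$. Every $\eta_k$ used is at least $\delta^2$, so their product is at least $\delta^{2(1+3/4+9/16+\cdots)}=\delta^8$. There are at most $n^2$ corrugations in a sweep. The final frequency is thus at most $\vartheta^{-1}\delta^{-16n^2}$.
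\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{HP} A. Hyv\"arinen and P. Pajunen, ``Nonlinear independent component analysis: existence and uniqueness results,'' Neural Networks 12, 429--439 (1999).
\bibitem{Levin} D. N. Levin, ``Using state space differential geometry for nonlinear blind source separation,'' arXiv:cs/0612096 (2006).
\bibitem{DY} D. DeTurck and D. Yang, ``Existence of elastic deformations with prescribed principal strains and triply orthogonal systems,'' Duke Math. J. 51, 243--260 (1984).
\bibitem{Tod} K. P. Tod, ``On choosing coordinates to diagonalize the metric,'' Class. Quantum Grav. 9, 1693--1705 (1992).
\bibitem{GM} P. Gauduchon and A. Moroianu, ``Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces,'' arXiv:1907.05882.
\bibitem{GV} J. D. E. Grant and J. A. Vickers, ``Block diagonalisation of four-dimensional metrics,'' Class. Quantum Grav. 26, 235014 (2009).
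\bibitem{BBS} S. Buchholz, M. Besserve, and B. Sch\"olkopf, ``Function classes for identifiable nonlinear independent component analysis,'' arXiv:2208.06406.
\bibitem{MS} S. M\"uller and V. \v{S}ver\'ak, ``Convex integration with constraints and applications to phase transitions and partial differential equations,'' J. Eur. Math. Soc. 1, 393--422 (1999).
\bibitem{DM} G. Dolzmann and S. M\"uller, ``Microstructures with finite surface energy: the two-well problem,'' Arch. Rational Mech. Anal. 132, 101--141 (1995).
\bibitem{RZZ} A. R\"uland, C. Zillinger, and B. Zwicknagl, ``Higher Sobolev regularity of convex integration solutions in elasticity,'' arXiv:1610.02529.
\bibitem{DR} F. Della Porta and A. R\"uland, ``Convex integration solutions for the geometrically non-linear two-well problem with higher Sobolev regularity,'' arXiv:1905.12521.
\bibitem{CDS} S. Conti, C. De Lellis, and L. Sz\'ekelyhidi Jr., ``$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings,'' arXiv:0905.0370.
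\bibitem{Inauen} D. Inauen, ``Flexibility of codimension one $C^{1,\theta}$ isometric immersions,'' arXiv:2603.08382.
\bibitem{NK} J. Nash, ``$C^1$ isometric imbeddings,'' Ann. of Math. 60, 383--396 (1954); N. H. Kuiper, ``On $C^1$-isometric imbeddings I, II,'' Indag. Math. 17 (1955).
\bibitem{Regge} T. Regge, ``General relativity without coordinates,'' Nuovo Cimento 19, 558--571 (1961).
\bibitem{vD} S. von Deylen, ``Numerical approximation in Riemannian manifolds by Karcher means,'' arXiv:1505.03710.
\bibitem{Sickel} W. Sickel, ``Pointwise multipliers of Lizorkin--Triebel spaces,'' in \emph{The Maz'ya Anniversary Collection}, Vol. 2 (Birkh\"auser, 1999).
\bibitem{MoS} S. Modena and L. Sz\'ekelyhidi Jr., ``Non-uniqueness for the transport equation with Sobolev vector fields,'' Ann. PDE 4, 18 (2018).
\bibitem{Muller} S. M\"uller, ``Det = det. A remark on the distributional determinant,'' C. R. Acad. Sci. Paris S\'er. I 311, 13--17 (1990).
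\bibitem{Nash56} J. Nash, ``The imbedding problem for Riemannian manifolds,'' Ann. of Math. 63, 20--63 (1956).
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems} (Oxford University Press, 2000).
\end{thebibliography}

\end{document}
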